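# Bounded Support versus Lift-and-Project for Maxcut: the Worst-Case Ratio Tends to 1/0.878…

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear programming relaxation of Maxcut can be strengthened by adding every valid inequality on $k$ vertices, or by passing to level $t$ of the Sherali-Adams hierarchy. For fixed $k$ and $t$, both methods have integrality gap $2-\epsilon$. We compare them on the same graph. For $k\ge t$, we prove that the worst-case ratio of their values tends, as $t\to\infty$ and uniformly in $k$, to the Goemans-Williamson factor $1/0.878\ldots$. The upper bound follows from known work, and our contribution is the matching lower bound. For every $\epsilon>0$ there are constants $t$ and $\gamma>0$, and arbitrarily large bounded degree graphs on $n$ vertices, on which level $t$ has gap at most $1+\epsilon$ while all valid inequalities on $n^\gamma$ vertices leave a gap of at least $1/0.878\ldots-\epsilon$. More generally, for every fixed even $r$, the same factor separates lifted variables of order $r$ from lifted variables of order $r+2$.

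## 1 Introduction

A weak linear relaxation can be repaired by adding constraints or by adding variables. The first method keeps the original space and uses valid inequalities, preferably of small support. The second is lift-and-project. Both methods are usually judged by their worst-case integrality gap, which does not tell us whether one of them can replace the other on a given instance.

Fernandez de la Vega and Kenyon-Mathieu [8], following the approach of [2], studied both methods for Maxcut. They proved that the gap stays at $2-\epsilon$ under all constraints of bounded support, and then that it stays at $2-\epsilon$ under any fixed number of Sherali-Adams rounds [20]. Charikar, Makarychev and Makarychev [5] extended this to $n^\gamma$ rounds, and Chan, Lee, Raghavendra and Steurer [4] to all relaxations of polynomial size. On top of the semi-definite relaxation, the two methods again have the same gap [14, 19]. Positive results for Sherali-Adams appear in [18, 11].

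The second theorem of [8] implies the first. We ask how much stronger the second relaxation really is: on a given graph, what can the lifted variables achieve that a larger support cannot?

There is a limit to what they can achieve. It is shown in [5] that local hyperplane rounding turns a locally Euclidean solution into a Sherali-Adams solution. By the analysis of Goemans and Williamson [9], lifting therefore improves the bound by a factor of at most $1/0.878\ldots$. We know of no earlier example in which a fixed Sherali-Adams level gains any constant factor over arbitrarily large support. Dey, Molinaro and Wang [7] showed that sparse inequalities can be far more effective in an extended formulation, but for a polytope designed for that purpose.

We prove that the factor $1/0.878\ldots$ is the right answer, although neither relaxation has a semi-definite constraint. The factor is approached on simple graphs of bounded degree, where a constant Sherali-Adams level is almost exact and the support may be as large as $n^\gamma$. The degree, the level and $\gamma$ depend on the accuracy. Only lifted variables of order four are needed, and the same separation occurs between any two consecutive even orders. Thus one more even order can gain the whole factor, and all orders together never gain more.

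The proof goes as follows. We start from a constant size gadget in which a cut can beat the Goemans-Williamson bound only by biasing certain parities, which we call ports. We glue copies of the gadget so that the ports are regrouped into small parity systems, each highly unsatisfiable. A relaxation with a variable for every port can count the total bias in two ways, and finds that it is negligible.

The gluing follows a finite quotient of an infinite Coxeter group. In the infinite group, double counting can be evaded: choose a root, and let each gadget give up its bias on the few ports that point to the root. The main step is to do this so that *the low order moments do not depend on the root*. They then descend to the quotient. This last step adapts two devices of [8], random deletion and the use of slack to absorb small errors.

The gadget combines the noisy hypercube test of [13] with a noisy parity test in the style of Håstad [10]. The gluing is the standard chamber construction for Coxeter groups [6]. The use of a preferred direction to build objects which have no invariant version is familiar on nonamenable graphs; see for example [15].

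## 2 Bounded support constraints with and without lifting

A cut of $G=(V,E)$ is a vector $z\in\{\pm1\}^V$. We write $\mathrm{cut}_G(z)$ for the *fraction* of edges that it cuts, and $\mathrm{maxcut}(G)$ for the largest such fraction. Let $z_S=\prod_{u\in S}z_u$. The *moments* of a distribution over cuts are the numbers $\mathbf E z_S$, and $|S|$ is their *order*. A distribution is *symmetric* if it is invariant under $z\mapsto-z$. Densities are taken with respect to the uniform distribution, and $\oplus$ denotes symmetric difference.

**Definition 1.** *Let $2\le r\le k$. A vector $(y_S)_{S\subseteq V,\,|S|\le r}$ is $(r,k)$-feasible if every $U\subseteq V$ with $|U|\le k$ has a symmetric distribution on $\{\pm1\}^U$ whose moments of order at most $r$ are given by $y$. Let $\mathrm{LP}_{r,k}(G)$ be the maximum, over such vectors, of*
$$\frac1{|E|}\sum_{\{u,u'\}\in E}\frac{1-y_{\{u,u'\}}}2 .$$

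This value is at least $\mathrm{maxcut}(G)$ and is nonincreasing in $r$ and in $k$. The two extreme cases are the relaxations of [8].

- $\mathrm{BS}_k=\mathrm{LP}_{2,k}$ has only the original pair variables, and all constraints of the cut polytope on every set of $k$ vertices.
- $\mathrm{SA}_k=\mathrm{LP}_{k,k}$ is level $k$ of Sherali-Adams. We count vertices, whereas [8] counts rounds on edge variables. Each fixed level in either convention is dominated by a fixed level in the other; see [8] and [4, Remark 2.5].

Let $h(c)=\frac1\pi\arccos(1-2c)$. The Goemans-Williamson constant is $\alpha=\min_{0<c\le1}h(c)/c=0.878\ldots$, attained at $c^*=0.844\ldots$. The following proposition is essentially contained in [5, 9].

**Proposition 2.1.** *For all $G$ and $k\ge2$, we have $\mathrm{SA}_k(G)\ge\alpha\,\mathrm{BS}_k(G)$. If $\mathrm{BS}_k(G)\ge c\ge c^*$, then $\mathrm{SA}_k(G)\ge h(c)$.*

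*Proof.* Let $y$ be $(2,k)$-feasible. On every set of at most $k$ vertices, its pair moments form a positive semi-definite matrix with unit diagonal. Take the signs of a centered Gaussian vector with this covariance. A centered Gaussian law is determined by its covariance, so these distributions agree on intersections. An edge of value $x$ now has value $h(x)$. The function equal to $\alpha x$ on $[0,c^*]$ and to $h$ on $[c^*,1]$ is convex, increasing and at most $h$. Apply Jensen's inequality. ∎

Our main result shows that this loss cannot be avoided.

**Theorem 2.1.** *Fix an even $r\ge2$, a number $c\in(1/2,1)$, and $\epsilon>0$. There exist $t$, $\Delta$, $\gamma>0$ and simple graphs $G$ of maximum degree at most $\Delta$, with arbitrarily many vertices $n$, such that*
$$h(c)-\epsilon\le\mathrm{maxcut}(G)\le\mathrm{LP}_{r+2,\,t}(G)\le h(c)+\epsilon
\qquad\text{and}\qquad \mathrm{LP}_{r,\,n^\gamma}(G)\ge c-\epsilon .$$

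**Corollary 2.1.** *Fix an even $r\ge2$. As $t\to\infty$, uniformly over $k\ge t$ and $r+2\le r'\le t$,*
$$\sup_G\frac{\mathrm{LP}_{r,k}(G)}{\mathrm{LP}_{r',t}(G)}\to\frac1\alpha ,$$
*and, for each fixed $c\in[c^*,1)$,*
$$\inf\{\mathrm{LP}_{r',t}(G):\mathrm{LP}_{r,k}(G)\ge c\}\to h(c).$$
*In particular, $\sup_G \mathrm{BS}_k(G)/\mathrm{SA}_t(G)\to1/\alpha$.*

*Proof.* We have $\mathrm{LP}_{r',t}\ge\mathrm{SA}_t$ and $\mathrm{BS}_t\ge\mathrm{LP}_{r,k}$, so Proposition 2.1 gives one inequality in each case. For the other, apply Theorem 2.1 at $c^*$, respectively at a number slightly above $c$, and take $n^\gamma\ge k$. ∎

Since $1-h(c)\ge\frac2\pi\sqrt{1-c}$, the corresponding ratio for the fraction of *uncut* edges is unbounded as $t\to\infty$.

The rest of the paper proves Theorem 2.1, with $12\epsilon$ in place of $\epsilon$. We assume $\epsilon\le1/10$.

## 3 The gap instance

### 3.1 The gadget

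Put $q=r+2$, $\rho=2c-1$ and $\theta=\epsilon^{q-1}$. For a function $f$ on a discrete cube, with Fourier coefficients $\hat f(S)$, let
$$\mathrm{Stab}_\rho(f)=\sum_S\rho^{|S|}\hat f(S)^2,\qquad Q(f)=\sum_S\theta^{|S|}\hat f(S)^q .$$
All terms of $Q$ are nonnegative, because $q$ is even.

We use a strengthening of the Majority is Stablest theorem [17]. It is due to O'Donnell, Servedio, Tan and Wan (see [12, Theorem 8]), and independently to Mossel [16, Theorem 2.8].

**Theorem 3.1.** *For $0\le\rho<1$ and $\epsilon>0$ there exist an integer $d_0\ge1$ and $\tau\in(0,1]$ such that the following holds for all $N$. If $f:\{\pm1\}^N\to[-1,1]$ has mean zero and $|\hat f(S)|\le\tau$ whenever $|S|\le d_0$, then $\mathrm{Stab}_\rho(f)\le\frac2\pi\arcsin\rho+\epsilon$.*

Let $B=\theta^{-d_0}\tau^{-q}$. If some coefficient violates the hypothesis, then $BQ(f)\ge1$. Since $h(c)=\frac12+\frac1\pi\arcsin\rho$, every odd $f:\{\pm1\}^N\to[-1,1]$ satisfies
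$$\tfrac12+\tfrac12\mathrm{Stab}_\rho(f)\le h(c)+\epsilon+BQ(f).\tag{3.1}$$

Set
$$\xi=\epsilon/B,\qquad\Lambda=\lceil\xi^{-2}\rceil,\qquad C=4\Lambda,\qquad D=\lceil8q^2C/\xi\rceil .$$
Let $N$ be odd and sufficiently large in terms of these constants. With $\mathrm{Maj}$ denoting majority, define
$$H=\{x\in\{\pm1\}^N:\mathrm{Maj}(x)=1\},\qquad V_0=H^\Lambda,\qquad m=|V_0| .$$
We call the elements $u=(u^1,\dots,u^\Lambda)$ of $V_0$ *points*, and write $u^\lambda(i)$ for the $i$th bit of $u^\lambda$. For $S\subseteq V_0$ put
$$A^\lambda(S)=\frac1N\sum_{i=1}^N\prod_{u\in S}u^\lambda(i).$$

The gadget has vertex set $V_0\times\{\pm1\}$ and comes in $\Lambda$ versions. A cut $z$ of this set defines a function $F^z:V_0\to\{0,\pm1\}$ by $F^z(u)=\frac12(z(u,1)-z(u,-1))$. For any $F:V_0\to\{0,\pm1\}$ we write $F_p=\prod_{u\in p}F(u)$.

We also need a family $\mathcal K$ of $q$-subsets of $V_0$, called *ports*. The *star* $\mathrm{St}(v)$ is the union of $\{v\}$ and the ports containing $v$. The symbol $\mathbf E_p$ denotes the average over $\mathcal K$.

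**Lemma 3.1.** *For large odd $N$, there exist a family $\mathcal K$ of at least $Cm/2$ ports, signs $\sigma_p^\lambda\in\{\pm1\}$, and simple graphs $G_1,\dots,G_\Lambda$ on $V_0\times\{\pm1\}$ with equally many edges, such that the following hold for every $\lambda$.*

*(a) Every point is in at most $D$ ports. Two ports share at most one point, and pairwise intersecting ports have a common point. No edge of $G_\lambda$ joins $(u,b)$ to $(u',b')$ with $u,u'$ in a common star.*

*(b) Every cut satisfies $\mathrm{cut}_{G_\lambda}(z)\le h(c)+6\epsilon+B\,\mathbf E_p\,\sigma_p^\lambda F^z_p$.*

*(c) If $(\lambda_p)_{p\in\mathcal K}$ are independent and uniform in $\{1,\dots,\Lambda\}$, then the expectation of $\max_F\mathbf E_p\,\sigma_p^{\lambda_p}F_p$ is at most $6\xi$.*

*(d) In $G_\lambda$, the cut $z(u,b)=b$ has value at least $h(c)-3\epsilon$. For each $i$, the cut $z(u,b)=b\,u^\lambda(i)$ has value at least $c-2\epsilon$.*

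*(e) Let $S\subseteq\mathrm{St}(v)$ have even size. If $S=\bigoplus_{p\in J}p$ for a set $J$ of ports through $v$, then $A^\lambda(S)$ is within $N^{-1/3}$ of $\prod_{p\in J}(\theta\sigma_p^\lambda)$. Otherwise $|A^\lambda(S)|\le N^{-1/3}$.*

*Proof.* See Appendix A.

The next lemma says that the bias of the ports through any one point can be removed without affecting the moments of order at most $r$.

**Lemma 3.2.** *For large odd $N$ and each $\lambda$, there are symmetric distributions $P_v^\lambda$ on $\{\pm1\}^{V_0}$, one for each point $v$, such that:*

*(a) the marginal of $P_v^\lambda$ on $\mathrm{St}(v)$ is uniform;*

*(b) the moments $M_S^\lambda$ of $P_v^\lambda$ of order at most $r$ do not depend on $v$;*

*(c) the average of $\frac12(1-bb'M^\lambda_{\{u,u'\}})$ over the edges $\{(u,b),(u',b')\}$ of $G_\lambda$ is at least $c-4\epsilon$.*

*Proof.* See Appendix B.

From now on $N$ is fixed, so the gadget has constant size.

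### 3.2 Gluing the gadgets

Let $W$ be the right-angled Coxeter group
$$W=\langle e_p\ (p\in\mathcal K)\mid e_p^2=1,\ \ e_pe_{p'}=e_{p'}e_p\text{ if }p\cap p'\ne\emptyset\rangle .$$
It is infinite, because $\mathcal K$ contains disjoint ports. Let $|g|$ denote word length, and let $d(g,g')=|g^{-1}g'|$. Let $W_v$ be generated by the $e_p$ with $v\in p$. We use the following standard facts [3, 6].

- **(W1)** The parity of $|g|$ is a homomorphism. The subgroups generated by two sets of generators intersect in the subgroup generated by their intersection.
- **(W2)** $W_v$ is an elementary abelian 2-group with basis $\{e_p:v\in p\}$. Each coset $gW_v$ has a unique shortest element $g_0$. Multiplying $g_0$ on the right by $j$ distinct basis elements increases its length by $j$.
- **(W3)** For each $g$, the generators $e_p$ with $|ge_p|<|g|$ commute pairwise. Equivalently, their ports intersect pairwise.
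- **(W4)** Label the edge $\{g,ge_p\}$ of the Cayley graph by $ge_pg^{-1}$. The set $T(g,g')$ of labels that occur an odd number of times on a path from $g$ to $g'$ does not depend on the path. The labels on a shortest path are distinct.
- **(W5)** The Tits representation embeds $W$ in $\mathrm{GL}_{|\mathcal K|}(\mathbf Z)$. Each generator has determinant $-1$ and $\ell_1$ operator norm at most 3.

Take a large odd prime $\ell$. Let $\Gamma$ be the kernel of reduction modulo $\ell$, and let $\bar W=W/\Gamma$. By (W5), all elements of $\Gamma$ have even length, so we may speak of even and odd elements of $\bar W$. The entries of $g-I$ have absolute value at most $3^{|g|}+1$. Hence
$$|g|\ge R:=\log_3(\ell-1)\ \text{ for all }g\in\Gamma\setminus\{1\},\qquad\text{and}\qquad|\bar W|\le\ell^{|\mathcal K|^2}.\tag{3.2}$$

A *site* of $W$ is a pair $(v,gW_v)$. The *chamber* $g$ is the set of sites $\{(v,gW_v):v\in V_0\}$, which we identify with $V_0$. The chambers $g$ and $ge_p$ share the sites of the port $p$. Sites and chambers of $\bar W$ are defined in the same way, using the images $\bar W_v$.

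*Two distinct even chambers share at most one site.* Indeed, for $u\ne v$, Lemma 3.1(a) and (W1) show that $W_u\cap W_v$ is either trivial or generated by one $e_p$. The same holds in $\bar W$ once $R>2D$, since then $\bar W_u\cap\bar W_v$ is the image of $W_u\cap W_v$.

Give each even $g\in\bar W$ an independent uniform type $\lambda(g)\in\{1,\dots,\Lambda\}$. For odd $g$, the neighbors $ge_p$ are distinct and even. By Lemma 3.1(c), we can therefore fix the types so that
$$\mathbf E_{g\text{ odd}}\ \max_F\ \mathbf E_p\,\sigma_p^{\lambda(ge_p)}F_p\le6\xi .\tag{3.3}$$

**Definition 2.** *The vertices of $G$ are the pairs $(x,b)$, where $x$ is a site of $\bar W$ and $b=\pm1$. For each even $g\in\bar W$, the graph $G$ has a copy of $G_{\lambda(g)}$ on the vertices over the chamber $g$.*

The copies are edge-disjoint. So $G$ is simple, and the value of a cut is its average value over the copies. A site is in at most $2^D$ chambers, so all degrees are at most $\Delta=2^{D+1}m$. By (3.2), as $\ell\to\infty$ we have $n\to\infty$ and $R=\Omega(\log n)$. Finally, the cut $z(x,b)=b$ and Lemma 3.1(d) give
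$$\mathrm{maxcut}(G)\ge h(c)-3\epsilon.\tag{3.4}$$

## 4 Gap reduction with variables of order $r+2$

**Proposition 4.1.** *For $t=2m$, we have $\mathrm{LP}_{r+2,t}(G)\le h(c)+12\epsilon$.*

*Proof.* Let $y$ be $(q,t)$-feasible. For each chamber $g$, even or odd, let $\mu_g$ be a distribution realizing $y$ on the $2m$ vertices over $g$. Put $\varphi(g,p)=\mathbf E_{z\sim\mu_g}F^z_p$.

The function $F^z_p$ is a polynomial of degree $q$ in the vertices over the sites of $p$. Thus $\varphi(g,p)$ is determined by $y$ and those sites, and so $\varphi(g,p)=\varphi(ge_p,p)$. By Lemma 3.1(b), the value of $y$ is at most
$$h(c)+6\epsilon+B\,\mathbf E_{g\text{ even}}\mathbf E_p\,\sigma_p^{\lambda(g)}\varphi(g,p)
=h(c)+6\epsilon+B\,\mathbf E_{g\text{ odd}}\mathbf E_p\,\sigma_p^{\lambda(ge_p)}\varphi(g,p).$$
For fixed odd $g$, the numbers $\varphi(g,p)$ all come from the single distribution $\mu_g$. Hence, by (3.3), the last term is at most $6B\xi=6\epsilon$. ∎

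## 5 A feasible solution with variables of order $r$

### 5.1 The infinite group

Pull the types back to $W$. For an even chamber $g$ and a set $S$ of at most $r$ of its sites, write $M_g(S)=M_S^{\lambda(g)}$.

A *family* assigns to each even $g\in W$ a subset $S_g$ of its chamber, with only finitely many $S_g$ nonempty. Its *boundary* is $\bigoplus_gS_g$. For a set $Z$ of at most $r$ sites of $W$, define
$$\tilde y_Z=\sum\ \prod_gM_g(S_g),\tag{5.1}$$
where the sum is over the families with boundary $Z$ in which every $|S_g|\le r$. This expression involves no root, and it is invariant under left multiplication by $\Gamma$.

**Proposition 5.1.** *The sum (5.1) has finitely many nonzero terms. Every finite set of sites of $W$ has a symmetric distribution whose moments of order at most $r$ are given by $\tilde y$. If $Z$ lies in an even chamber $g$, then $\tilde y_Z=M_g(Z)$.*

*Proof.* We orient the chambers toward a root, bound the size of the sets in a family that can contribute, and then write down a density.

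**1.** Fix any even root $o\in W$. The *depth* of a chamber $g$ is $d(o,g)$. The depth of a site is the least depth of a chamber containing it. A port $p$ is a *descent* of $g$ if $ge_p$ has smaller depth than $g$. By (W3) and Lemma 3.1(a), we can choose a point $v(g)$ that lies in every descent of $g$. We call its site the *core* of $g$.

Let $g$ have depth $j$. By (W2), its site $(v,gW_v)$ has depth $j$ minus the number of descents containing $v$. Call the site *new in $g$* if its depth is $j$. We obtain two facts.

- A site that is new in $g$ lies in no other chamber of depth at most $j$.
- The remaining sites of $g$ lie in $\mathrm{St}(v(g))$. All of them, except possibly the core, have depth exactly $j-1$.

**2.** Call a family *admissible* if each nonempty $S_g$ has even size and contains a site new in $g$.

**Lemma 5.1.** *Suppose that an admissible family has boundary $Z$ with $|Z|\le r$. Then $|S_g|\le r$ for all $g$. Moreover, if $S_g\neq\emptyset$, then $Z$ contains a site at least as deep as $g$.*

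*Proof.* We use induction on the number of nonempty sets. Let $g_1,\dots,g_\nu$ be the deepest chambers with nonempty sets, and let $j$ be their depth. Let $n_i\ge1$ be the number of sites of $S_{g_i}$ that are new in $g_i$. These sites occur in no other set of the family, so they belong to $Z$. This proves the second assertion.

Let $n_0$ be the number of sites of $Z$ of depth $j-1$, so that $n_0+n_1+\dots+n_\nu\le|Z|$. A site of depth $j-1$ lies in no even chamber of depth less than $j$. If it belongs to $S_{g_i}$, it must therefore belong to $Z$ or to another $S_{g_{i'}}$. Two even chambers share at most one site. Allowing one more site for the core, we get
$$|S_{g_i}|\le n_i+n_0+(\nu-1)+1\le|Z|+1\le r+1 .$$
Since $|S_{g_i}|$ and $r$ are even, $|S_{g_i}|\le r$.

Now replace $S_{g_1},\dots,S_{g_\nu}$ by empty sets. The boundary $Z'$ of the resulting admissible family consists of sites of depth at most $j-2$. Each of them is in $Z$ or is the core of some $g_i$. Thus $|Z'|\le|Z|-(n_1+\dots+n_\nu)+\nu\le r$, and the induction hypothesis applies. ∎

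**3.** For even $g$, let $P_g$ be the density of $P^{\lambda(g)}_{v(g)}$, placed on the chamber $g$. By symmetry, Lemma 3.2(a) and Step 1, every family with $\prod_g\hat P_g(S_g)\ne0$ is admissible. By Lemma 3.2(b), $\hat P_g(S)=M_g(S)$ for $|S|\le r$. So every nonzero term of (5.1) comes from an admissible family, and Lemma 5.1 shows that there are finitely many.

For any $j\ge0$, consider the nonnegative symmetric function
$$\Phi=\prod_{g\text{ even},\ d(o,g)\le j}P_g$$
of the signs on the sites of depth at most $j$. Let $Z$ be a set of at most $r$ such sites. Expanding the product shows that $\hat\Phi(Z)$ is the sum of $\prod_g\hat P_g(S_g)$ over the families with boundary $Z$ that are supported at depth at most $j$. By Lemma 5.1, the nonzero terms of this sum are exactly those of (5.1). Hence $\hat\Phi(Z)=\tilde y_Z$.

For $Z=\emptyset$, only the empty family contributes, so $\Phi$ is a probability density. Taking $j$ large proves the second assertion of the proposition. Taking $o=g$ and $j=0$ proves the third. ∎

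### 5.2 The finite quotient

**Proposition 5.2.** *There is a $\gamma>0$ such that $\mathrm{LP}_{r,n^\gamma}(G)\ge c-5\epsilon$ for all large primes $\ell$.*

*Proof.* It suffices to construct a feasible vector on the sites of $\bar W$, since the rule $z(x,b)=b\,z_x$ then gives one on the vertices of $G$. Let $s=\lfloor R/9\rfloor$ and $\eta=\epsilon/(2D)$. We take $\ell$ large enough that $s\ge2D$.

**1.** Delete each element of $\bar W$ independently with probability $\eta$. Say that $g,g'\in W$ are *joined* if no label in $T(g,g')$ has a deleted image. This relation is $\Gamma$-invariant. It is an equivalence relation, because $T(g,g'')=T(g,g')\oplus T(g',g'')$.

Suppose $d(g,g')\le2s$. After conjugation by $g$, the labels on a shortest path from $g$ to $g'$ have length less than $4s$. As $8s<R$, their images are distinct by (W4) and (3.2). Hence $g$ and $g'$ are joined with probability $(1-\eta)^{d(g,g')}$.

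**2.** For each site $x$ of $\bar W$, fix a chamber containing it, called its *base*. If $x$ has point $v$, then a lift $g\in W$ of its base determines a lift $(v,gW_v)$ of $x$. For two sites, at most one $\Gamma$-orbit of pairs of lifts of their bases is at distance at most $2s$, since $4s<R$.

Write $x\sim x'$ if the two bases have joined lifts at distance at most $s$. Call a set $U$ of sites *good* if no two of their bases have joined lifts at a distance in $(s,2s]$. By Step 1,
$$\Pr(U\text{ is not good})\le|U|^2(1-\eta)^s.\tag{5.2}$$

Suppose that $U$ is good. Fix $x_0\in U$ and a lift $g_0$ of its base. For each $x\in U$ with $x\sim x_0$, lift the base of $x$ to within distance $s$ of $g_0$. Any two of these lifts are joined and at distance at most $2s$, hence at distance at most $s$.

It follows that $\sim$ is an equivalence relation on $U$. Each class $Y$ has a lift $\tilde Y$ whose bases are pairwise within distance $s$, and this lift is unique up to $\Gamma$. Subsets of $U$ are good, and their classes and lifts are obtained by restriction.

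For a set $Z$ of sites with $0<|Z|\le r$, put $w_Z=0$ if $Z$ is not good. Otherwise put $w_Z=\prod_Y\tilde y_{\tilde Y}$, the product being over the classes of $Z$. This is well defined because $\tilde y$ is $\Gamma$-invariant. Our solution is
$$y_\emptyset=1,\qquad y_Z=(1-\epsilon)\,\mathbf E\,w_Z .$$

**3.** Let $|U|\le k$. Define a distribution $\mu_U$ as follows. First perform the deletions. If $U$ is good, sample its classes independently, applying Proposition 5.1 to their lifts. If not, use uniform signs.

Conditionally on deletions for which $U$ is good, the moment of $Z\subseteq U$ is $w_Z$ whenever $0<|Z|\le r$. By (5.2), the error $\delta_Z=\mathbf Ew_Z-\mathbf E_{\mu_U}z_Z$ satisfies $|\delta_Z|\le k^2(1-\eta)^s$. It vanishes for odd $|Z|$. Consequently
$$\psi_U=1+\frac{1-\epsilon}\epsilon\sum_{Z\subseteq U,\ 0<|Z|\le r}\delta_Z\,z_Z$$
is a symmetric probability density as soon as $k^{r+2}(1-\eta)^s\le\epsilon$. Since $s=\Omega(\log n)$, this holds for $k=n^\gamma$, with a suitable constant $\gamma>0$ and all large $\ell$. The mixture $(1-\epsilon)\mu_U+\epsilon\psi_U$ has exactly the moments $y_Z$. So $y$ is $(r,n^\gamma)$-feasible.

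**4.** Let $x,x'$ be distinct sites of an even chamber of type $\lambda$, with points $u,u'$. Lift this chamber to $g$. The two bases lift into $gW_u$ and $gW_{u'}$, at distance at most $2D\le s$. So $\{x,x'\}$ is always good, and $x\sim x'$ with probability at least $1-2D\eta=1-\epsilon$.

If $x\sim x'$, then $w_{\{x,x'\}}=M^\lambda_{\{u,u'\}}$ by Proposition 5.1. Otherwise $w_{\{x,x'\}}=0$. Hence $|y_{\{x,x'\}}-M^\lambda_{\{u,u'\}}|\le2\epsilon$, and by Lemma 3.2(c) the solution has value at least $c-5\epsilon$. ∎

*Proof of Theorem 2.1.* Combine (3.4) with Propositions 4.1 and 5.2, and rescale $\epsilon$. ∎

## 6 Conclusion

Three questions remain. First, our level $t$ depends on $\epsilon$, and we do not know whether a single fixed level already attains the ratio $1/\alpha$. Second, Corollary 2.1 gives the exact tradeoff between the two values only for $c\ge c^*$. For smaller $c$, the natural candidate is the gap curve of the semi-definite relaxation. Third, our solution is only shown to be locally positive semi-definite. It would be interesting to know whether the separation survives when the global semi-definite constraint is added to the bounded support relaxation, as in [1, 14, 19].

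## References

[1] E. Adams, M. F. Anjos, F. Rendl and A. Wiegele. A hierarchy of subgraph projection-based semidefinite relaxations for some NP-hard graph optimization problems. INFOR 53 (2015).

[2] S. Arora, B. Bollobás, L. Lovász and I. Tourlakis. Proving integrality gaps without knowing the linear program. Theory of Computing 2 (2006), 19–51.

[3] A. Björner and F. Brenti. Combinatorics of Coxeter Groups. Springer, 2005.

[4] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. FOCS 2013; arXiv:1309.0563.

[5] M. Charikar, K. Makarychev and Y. Makarychev. Integrality gaps for Sherali-Adams relaxations. STOC 2009.

[6] M. W. Davis. The Geometry and Topology of Coxeter Groups. Princeton University Press, 2008.

[7] S. S. Dey, M. Molinaro and Q. Wang. How good are sparse cutting-planes? IPCO 2014; arXiv:1405.1789.

[8] W. Fernandez de la Vega and C. Kenyon-Mathieu. Linear programming relaxations of Maxcut. SODA 2007.

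[9] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM 42 (1995), 1115–1145.

[10] J. Håstad. Some optimal inapproximability results. J. ACM 48 (2001), 798–859.

[11] S. B. Hopkins, T. Schramm and L. Trevisan. Subexponential LPs approximate Max-Cut. FOCS 2020; arXiv:1911.10304.

[12] C. Jones. A noisy-influence regularity lemma for Boolean functions. arXiv:1610.06950.

[13] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput. 37 (2007), 319–357.

[14] S. Khot and R. Saket. SDP integrality gaps with local $\ell_1$-embeddability. FOCS 2009.

[15] P. Mester. Invariant monotone coupling need not exist. Ann. Probab. 41 (2013); arXiv:1011.2283.

[16] E. Mossel. Gaussian bounds for noise correlation of resilient functions. Israel J. Math. 235 (2020); arXiv:1704.04745.

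[17] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. Ann. of Math. 171 (2010), 295–341.

[18] R. O'Donnell and T. Schramm. Sherali-Adams strikes back. Theory of Computing 17(9) (2021), 1–30.

[19] P. Raghavendra and D. Steurer. Integrality gaps for strong SDP relaxations of Unique Games. FOCS 2009.

[20] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. 3 (1990), 411–430.

## A Proof of Lemma 3.1

In both appendices, asymptotic notation refers to $N\to\infty$ with all other parameters fixed.

**1. Sampling the ports.** The *folding* of a string $a=(a^1,\dots,a^\Lambda)\in(\{\pm1\}^N)^\Lambda$ is the point $[a]=(\mathrm{Maj}(a^\lambda)\,a^\lambda)_\lambda$. A *sample* consists of $q$ strings $a_1,\dots,a_q$. Independently in each of the $N\Lambda$ coordinates, their $q$ bits $b_1,\dots,b_q$ have density $1+\theta b_1\cdots b_q$. Any $q-1$ of the strings are independent and uniform. Fourier expansion gives $\mathbf E\prod_jf(a_j)=Q(f)$ for every $f$.

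A sample defines a tuple $p=([a_1],\dots,[a_q])$ and signs $\sigma^\lambda_p=\prod_j\mathrm{Maj}(a_j^\lambda)$. Given $F:V_0\to\{0,\pm1\}$ and $\lambda$, put
$$\tilde F(a)=\mathrm{Maj}(a^\lambda)F([a]),\qquad f_{F,\lambda}(x)=\mathbf E[\tilde F(a)\mid a^\lambda=x],$$
where $a$ is uniform. The function $f_{F,\lambda}$ is odd, and its Fourier coefficients are among those of $\tilde F$. So the expectation of $\sigma_p^\lambda F_p$ is $Q(\tilde F)\ge Q(f_{F,\lambda})$.

The $\Lambda$ signs of a sample are independent, with mean $Q(\mathrm{Maj})\le\max_S|\widehat{\mathrm{Maj}}(S)|^{q-2}=o(1)$. Their average $\bar\sigma_p$ therefore satisfies $\mathbf E|\bar\sigma_p|\le\xi+o(1)$.

Take $Cm$ independent samples. By Hoeffding's inequality, the following hold with probability $1-o(1)$.

- The sample mean of $|\bar\sigma_p|$ is at most $2\xi$.
- For all $F$ and $\lambda$, the sample mean of $\sigma_p^\lambda F_p$ is at least $Q(f_{F,\lambda})-\xi$. Here the union bound is $\Lambda3^me^{-\xi^2Cm/2}\le\Lambda(3e^{-2})^m$.

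**2. Deleting samples.** First delete the samples with a repeated point, the pairs of samples sharing two points, and the triples that meet pairwise in three distinct points. The points of a sample are pairwise independent and uniform, so the expected number of deletions is $O(1)$.

Next delete each sample that meets at least $D$ others. A sample meets at most $q^2C$ others in expectation, so it is deleted in this way with probability at most $q^2C/D\le\xi/8$. The remaining samples satisfy the conditions on ports in (a).

To obtain (e), define a *bouquet* to be a point $v$ together with at most $D$ of the original samples, each with a marked position whose string folds to $v$. The expected number of bouquets is at most $m\sum_{j\le D}(qC)^j=O(m)$. The *slots* of a bouquet are a center, which holds $v$, and the unmarked positions. Statement (e) makes sense for sets of slots.

Condition on the marked strings $a_p$, and fix $\lambda$ and an even set $S$ of slots. Let $X_i$ be the product over $S$ of the $i$th bits of block $\lambda$, using $v$ at the center and the unfolded strings elsewhere. The variables $X_1,\dots,X_N$ are conditionally independent. There are two cases.

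- If $S$ contains some but not all of the unmarked positions of a sample, then each $X_i$ has mean zero.
- Otherwise, let $J$ be the set of samples whose unmarked positions lie in $S$. As $q-1$ is odd, $S$ contains the center exactly when $|J|$ is odd. So $S=\bigoplus_{p\in J}p$, and each $X_i$ has mean $\prod_{p\in J}(\theta\,\mathrm{Maj}(a_p^\lambda))$.

Folding multiplies all the $X_i$ by one common sign. In the second case, this sign turns the stated mean into $\prod_{p\in J}(\theta\sigma_p^\lambda)$. By Hoeffding's inequality, the bouquet violates (e) with probability at most $2\Lambda2^{qD}\exp(-N^{1/3}/2)=o(1)$. Delete the samples of all violating bouquets, which number $o(m)$ in expectation.

With probability at least $1/2$, at most a fraction $\xi$ of the samples is deleted in total. Averages of quantities in $[-1,1]$ then change by at most $2\xi$. Thus we can fix a family $\mathcal K$ with $|\mathcal K|\ge Cm/2$ and
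$$\mathbf E_p|\bar\sigma_p|\le4\xi,\qquad Q(f_{F,\lambda})\le\mathbf E_p\,\sigma_p^\lambda F_p+3\xi\quad\text{for all }F,\lambda.\tag{A.1}$$

**3. Proof of (c).** For fixed $F$, the quantity $\mathbf E_p(\sigma_p^{\lambda_p}-\bar\sigma_p)F_p$ is an average of $|\mathcal K|$ independent centered variables, each in an interval of length at most 2. Its maximum over the $3^m$ choices of $F$ therefore has expectation at most $\sqrt{2m\ln3/|\mathcal K|}\le2\xi$. Now add the first bound in (A.1).

**4. Sampling the edges.** Fix $\lambda$, and give the vertex $(u,b)$ the label $b\,u^\lambda\in\{\pm1\}^N$. To sample an edge, choose two uniform strings whose bits have correlation $-\rho$, independently in each coordinate. Then choose, independently, a uniform vertex with each of these labels.

Let $\bar z(x)$ be the mean of a cut $z$ over the vertices with label $x$. The sampled edge is cut with probability $\frac12-\frac12\mathrm{Stab}_{-\rho}(\bar z)$. Sample $Cm$ edges. By Hoeffding's inequality, with probability $1-o(1)$ all $4^m$ cuts have empirical value within $\epsilon$ of this probability.

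The first endpoint of an edge is uniform. Given it, any particular second endpoint has probability at most $|H|^{1-\Lambda}=o(1)$. A point shares a star with at most $(qD)^2$ points. So the expected fraction of edges that are repeated or lie over a common star is $o(1)$. Delete these, and then further edges, until exactly $\lceil(1-\epsilon)Cm\rceil$ remain. We obtain a graph $G_\lambda$ which satisfies (a) and
$$\Big|\mathrm{cut}_{G_\lambda}(z)-\Big(\tfrac12-\tfrac12\mathrm{Stab}_{-\rho}(\bar z)\Big)\Big|\le2\epsilon\quad\text{for all }z.\tag{A.2}$$

The odd part of $\bar z$ is $f=f_{F^z,\lambda}$, and $-\mathrm{Stab}_{-\rho}(\bar z)\le\mathrm{Stab}_\rho(f)$. So (A.2), (3.1) and (A.1) give (b).

For the cuts in (d), $\bar z$ is respectively $\mathrm{Maj}$ and $x\mapsto x(i)$. These odd functions have stability $\frac2\pi\arcsin\rho+o(1)$ and $\rho$, so (A.2) gives (d). ∎

## B Proof of Lemma 3.2

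Fix $\lambda$, drop it from $A^\lambda$ and $\sigma^\lambda$, and put $\kappa=1-\epsilon$. We first cancel the bias of the ports through $v$ by correlating the noise, and then correct the remaining errors.

**1. Cancelling the bias.** Define a distribution $P'_v$ as follows. Choose $i\in\{1,\dots,N\}$ and $b\in\{\pm1\}$ uniformly, and set $x_u=b\,u^\lambda(i)$. The sets $p\setminus v$, for the ports $p$ through $v$, are disjoint. We call them *petals*. Given $x$, sample the petals and the remaining points independently. A point $u$ outside the petals has density $1+\kappa x_uz_u$. The petal $p\setminus v$ has density
$$\prod_{u\in p\setminus v}(1+\kappa x_uz_u)-\theta\kappa^{q-1}\sigma_p\,x_v\,z_{p\setminus v}.$$
This is nonnegative, since the product is at least $\epsilon^{q-1}=\theta$. The distribution $P'_v$ is symmetric because $q$ is even.

Let $J(S)$ be the set of ports through $v$ whose petals lie in $S$. Then
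$$\mathbf E[z_S\mid x]=\kappa^{|S|}x_S\prod_{p\in J(S)}(1-\theta\sigma_px_p).$$
Hence, for even $|S|$,
$$\mathbf E_{P'_v}z_S=\kappa^{|S|}\sum_{I\subseteq J(S)}\Big(\prod_{p\in I}(-\theta\sigma_p)\Big)\,A\Big(S\oplus\bigoplus_{p\in I}p\Big).\tag{B.1}$$
A petal has $r+1$ points. So for $|S|\le r$ this moment is $\kappa^{|S|}A(S)$, which does not depend on $v$.

For nonempty even $S\subseteq\mathrm{St}(v)$, the moment (B.1) is $o(1)$ by Lemma 3.1(e). Indeed, if $S$ is not a symmetric difference of ports through $v$, then every term is $o(1)$. If it is one, then $J(S)\neq\emptyset$ and the sum equals $\prod_{p\in J(S)}(\theta\sigma_p-\theta\sigma_p)+o(1)$.

**2. Correcting the errors.** Let $\mathcal S$ consist of the nonempty even sets of size at most $r$ that lie in some star. For $S\in\mathcal S$ put
$$\beta_S=-\frac{1-2\epsilon}\epsilon\,\kappa^{|S|}A(S)=o(1).$$
Say that two members of $\mathcal S$ conflict if they intersect or lie in a common star. Each member has $O(1)$ conflicts, so $\mathcal S$ splits into $L=O(1)$ conflict-free classes $\mathcal S_1,\dots,\mathcal S_L$. For large $N$, the functions
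$$\Psi=\frac1L\sum_{j=1}^L\prod_{S\in\mathcal S_j}(1+L\beta_Sz_S),\qquad
\Psi_v=1-\frac{1-2\epsilon}\epsilon\sum_{S\subseteq\mathrm{St}(v),\ |S|>r}\big(\mathbf E_{P'_v}z_S\big)\,z_S$$
are symmetric probability densities.

A union of two or more sets from one class is not a pair and does not lie in a star. So if a nonempty set $S$ is a pair or lies in a star, its moment under $\Psi$ is $\beta_S$ when $S\in\mathcal S$, and zero otherwise.

Define
$$P^\lambda_v=(1-2\epsilon)P'_v+\epsilon\Psi+\epsilon\Psi_v .$$
All its moments on nonempty subsets of $\mathrm{St}(v)$ vanish, which is (a). The density $\Psi$ does not depend on $v$, and the moments of $\Psi_v$ of orders $1$ to $r$ are zero. Together with Step 1, this gives (b).

If $u$ and $u'$ lie in no common star, then $M^\lambda_{\{u,u'\}}=(1-2\epsilon)\kappa^2A(\{u,u'\})$, which is within $4\epsilon$ of $A(\{u,u'\})$. By Lemma 3.1(a), this applies to every edge of $G_\lambda$. By Lemma 3.1(d), the average of $\frac12(1-bb'A(\{u,u'\}))$ over these edges is at least $c-2\epsilon$. This proves (c). ∎
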